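# The Projection Complexity of Stationarity under Nonconvex Geometric and Explicit Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projected gradient methods, with or without momentum, reach the strongest first-order stationarity conditions on any closed set with a projection oracle. In applications, that set is usually intersected with explicit constraints. We determine, up to absolute constants, how many projections the best randomized algorithm then needs.

An $\varepsilon$-KKT point costs $\Theta(\varepsilon^{-4})$ projections without a constraint qualification, $\Theta(K\varepsilon^{-3})$ under Mordukhovich's qualification with modulus $K$, and $\Theta(K^2\varepsilon^{-2})$ under a Lipschitz form of nondegeneracy with modulus $K$. The lower bounds hold for a known convex quadratic objective and one linear constraint.

Under Mordukhovich's qualification alone, approaching a Bouligand stationary point can take exponentially many projections. Under nondegeneracy, a primal-dual momentum method with a fixed penalty attains the optimal complexity and accumulates only at proximally stationary points. For semialgebraic constraints, nondegeneracy holds for almost every right-hand side.

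## 1 Introduction

This paper is concerned with the problem

$$\min_{x\in\mathbb X}\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad x\in D, \tag{1}$$

where $\mathbb X$ is a Euclidean space, $f:\mathbb X\to\mathbb R$ and $h:\mathbb X\to\mathbb R^m$ are smooth, and $D$ is an arbitrary closed set accessed only through its projection operator. With slack variables, (1) contains the general problem with *geometric constraints* of [4]. Examples are sparse portfolio selection, rank-constrained semidefinite programs and programs with complementarity constraints.

When $h$ is absent, the convergence theory is well developed. There are three stationarity conditions, in increasing order of strength: Mordukhovich (M), Bouligand (B) and proximal (P). Olikier and Waldspurger [2] proved that the projected gradient method (PGM) accumulates at B-stationary points, and at P-stationary points if $\nabla f$ is locally Lipschitz. Lapucci and Scuppa [1] retained these guarantees with a momentum term, by backtracking along a curve before projecting. Both results exclude *apocalypses* [3], in which approximately stationary points converge to a point that has a feasible descent direction.

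As recalled in [1], a major use of these methods is to solve the subproblems of penalty and augmented Lagrangian schemes for (1). Much less is known at that level. The guarantees of the outer loop are of M-type [4, 5]; see also [6]. The complexity is $O(\varepsilon^{-4})$ in general [7], and about $\varepsilon^{-3}$ under regularity conditions [7, 8, 9]. The order $\varepsilon^{-2}$ has been obtained under further structure, for instance when $D=\mathbb X$ [10] or when $D$ is a box and $h$ is affine [11]; see also [7, 12]. For convex $D$ and nondegenerate constraints, there is an exact penalty built from a mapping that describes the geometry of $D$ [13].

The closest lower bounds have order $\varepsilon^{-2}$. They concern first-order oracles [14, 15], or deterministic algorithms that project onto a convex set [16]. A projection onto a nonconvex set is a much stronger operation, since each call solves a global optimization problem.

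Two questions thus arise. Are the extra powers of $1/\varepsilon$ a defect of the known outer loops? Can the strong stationarity of [1, 2] be obtained for (1) at a reasonable cost? We answer both. The definitions are in Section 2. In short, the *radius* of an approximate KKT point is a stepsize at which it is nearly a fixed point of the projected gradient map of the Lagrangian.

**Theorem 1.1.** *Consider the problems (1) that satisfy Assumption 2.1.*

*(a) Let $400\le K\le1/\varepsilon$. Up to absolute constants, the projection complexity of finding an $\varepsilon$-KKT point is as follows. Algorithm 1 attains it, with a radius of the indicated order.*

| Class | Projections | Radius |
|---|---|---|
| all problems | $\varepsilon^{-4}$ | $\varepsilon^2$ |
| $K$-regular | $K\varepsilon^{-3}$ | $\varepsilon/K$ |
| $K$-nondegenerate | $K^2\varepsilon^{-2}$ | $1/K^2$ |

*(b) On $K$-nondegenerate problems, Algorithm 1 with $\gamma=1$ and a fixed penalty of order $K^2$ has only P-stationary accumulation points.*

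*(c) On $2$-regular problems in dimension $n$, every algorithm needs $e^{\Omega(n)}$ projections in the worst case to come within distance $1/5$ of a B-stationary point. The same holds for finding an $\varepsilon$-KKT point, $\varepsilon\le1/6$, of radius larger than $3\varepsilon$.*

Nondegeneracy does not require Clarke regularity. For sparsity, rank and complementarity sets it follows from the usual linear independence condition. For semialgebraic constraints it is generic (Section 4.3).

The upper bounds $\varepsilon^{-4}$ and $\varepsilon^{-3}$ are essentially known, and we reprove them briefly to track $K$ and the radius. To our knowledge, the lower bounds are new, and so are the guarantees under nondegeneracy for sets that are not Clarke regular.

Several ingredients come from earlier work. The primal step is that of [1]. Multiplier functions go back to Fletcher [17]. Bounding dual steps by primal ones is standard for nonconvex splitting methods [18], and short dual steps are used in [11]. Our lower bounds use a chain of hidden directions, as in [14], and a hidden narrow cone, in the spirit of [19]. Lipschitz stratifications were applied to subgradient methods in [20].

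Section 2 fixes the terminology, and Section 3 shows how a penalty loop can lose the guarantees of its inner solver. Section 4 presents the algorithm and the upper bounds. Section 5 proves the lower bounds, and Section 6 concludes.

## 2 Preliminaries

Let $J(x)$ be the Jacobian of $h$ and let $F=D\cap h^{-1}(0)$. Set

$$L(x,\lambda)=f(x)+\langle\lambda,h(x)\rangle,\qquad L_\rho(x,\lambda)=L(x,\lambda)+\tfrac\rho2\|h(x)\|^2 .$$

Gradients are taken with respect to $x$.

**Assumption 2.1.** A point $x_0\in F$ is given. We have $f\ge0$, $f(x_0)\le1$ and $\|J\|\le1$, and both $\nabla f$ and $J$ are $1$-Lipschitz.

The assumption implies $\|\nabla f\|^2\le2f$. If $D$ is compact, any data with locally Lipschitz derivatives and a known feasible point can be brought to this form by a cutoff away from $D$, a shift and a rescaling.

We write $P_D$ for the set-valued projection. The proximal, regular and limiting normal cones are $\widehat{\mathcal N}^P_D\subseteq\widehat{\mathcal N}_D\subseteq\mathcal N_D$; the last is the outer limit of each of the other two [21, Ch. 6]. A point $x\in F$ is P-, B- or M-*stationary* if $-\nabla f(x)$ lies in the corresponding normal cone to $F$. For $x\in D$ and $t>0$, expanding squares gives

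$$x\in P_D(x+tw)\iff\langle w,x'-x\rangle\le\tfrac1{2t}\|x'-x\|^2\quad\forall x'\in D, \tag{2}$$

$$y\in P_D(x-v)\implies2\langle v,y-x\rangle\le-\|y-x\|^2. \tag{3}$$

The proximal normals are the vectors $w$ that satisfy (2) for some $t>0$. The property persists when $t$ decreases.

**Definition 2.2.** A point $x\in D$ is an *$\varepsilon$-KKT point of radius $t\ge0$* if there are $\lambda\in\mathbb R^m$ and $w\in\mathcal N_D(x)$ with

$$\|h(x)\|\le\varepsilon,\qquad\|\nabla L(x,\lambda)+w\|\le\varepsilon,\qquad x\in P_D(x+tw).$$

If no radius is mentioned, then $t=0$.

The case $t=0$ is the usual approximate condition of M-type. A radius bounded away from zero excludes apocalypses.

**Proposition 2.3.** *Let $x_k\to\bar x$ be $\varepsilon_k$-KKT points of a fixed radius $t>0$, with $\varepsilon_k\to0$ and bounded multipliers. Then $\bar x\in F$, and $\bar x$ is P-stationary.*

*Proof.* Feasibility is clear. Along a subsequence, the multipliers converge to some $\bar\lambda$ and the normals converge to $w=-\nabla L(\bar x,\bar\lambda)$. The inequality in (2) passes to the limit. For $x'\in F$ we have $\|J(\bar x)(x'-\bar x)\|\le\frac12\|x'-\bar x\|^2$. Hence

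$$\langle-\nabla f(\bar x),x'-\bar x\rangle=\langle w,x'-\bar x\rangle+\langle\bar\lambda,J(\bar x)(x'-\bar x)\rangle\le\tfrac12\big(t^{-1}+\|\bar\lambda\|\big)\|x'-\bar x\|^2 .$$

Now apply (2) to $F$. ∎

For $K\ge1$, let $D_K=\{x\in D: f(x)\le2,\ \|h(x)\|\le1/K\}$.

**Definition 2.4.** Problem (1) is

- *$K$-regular* if $\|\lambda\|\le K\|J(x)^\top\lambda+w\|$ for all $x\in D_K$, $w\in\mathcal N_D(x)$ and $\lambda\in\mathbb R^m$;
- *$K$-nondegenerate* if there are linear maps $\Xi(x):\mathbb R^m\to\mathbb X$, of norm at most $K$ and $K$-Lipschitz in $x\in D_K$, such that

$$J(x)\Xi(x)=I,\qquad\Xi(x)^\top w=0\quad\forall w\in\mathcal N_D(x). \tag{4}$$

Regularity is the quantitative form of Mordukhovich's condition that $-J(x)^\top\lambda\in\mathcal N_D(x)$ only for $\lambda=0$. Nondegeneracy implies it, because $\lambda=\Xi^\top(J^\top\lambda+w)$. Algorithms are never given $\Xi$.

Finally, we specify the oracle model. An algorithm knows $f$, $h$ and $x_0$, may be randomized, and learns about $D$ only through queries $z\mapsto P_D(z)$. The *projection complexity* of a class is the least number of queries with which some algorithm succeeds with probability at least $1/2$ on every instance, in every dimension. The lower bounds allow the oracle to return the whole set $P_D(z)$. The upper bounds use one arbitrary element of it, and $O(1)$ evaluations of $f,h,\nabla f,J$ per query.

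## 3 A Penalty Loop can Lose Strong Stationarity

One might hope that a strong inner solver suffices. The next example shows otherwise.

**Example 3.1.** In $\mathbb R^3$, let

$$f(x)=\tfrac14x_1^4-x_1x_3-x_2+\tfrac12x_2^2,\qquad h(x)=x_3-x_2,\qquad D=\{x:x_1x_2=0\}.$$

The identities (4) hold with the constant vector $\Xi=(0,0,1)^\top$. Let $\rho\ge16$, $s=\rho^{-1/2}$, $\Phi=L_\rho(\cdot,0)$ and $z_\rho=(s,0,s^3)$. Then

$$\Phi(z_\rho)=-s^4/4,\qquad\nabla\Phi(z_\rho)=(0,-1-s,0).$$

The Hessian of $\Phi$ in $(x_1,x_3)$ has positive diagonal and determinant $2$ at $z_\rho$. Thus $z_\rho$ is a strict local minimizer of $\Phi$ on $D$.

A projected gradient step of any length returns either $z_\rho$ or a point $(0,r,s^3)$ with $r\ge s$. Since $s\le1/4$,

$$\Phi(0,r,s^3)\ge-r+\frac{(15r/16)^2}{2s^2}>0 .$$

So no such step improves $z_\rho$. Yet $z_\rho\to0$ as $\rho\to\infty$, and $(0,1,1)$ is a feasible descent direction at the origin.

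The radius of $z_\rho$ vanishes because the penalty diverges. This suggests keeping the penalty fixed and letting the multiplier enforce feasibility.

## 4 A Projection-based Primal-Dual Method with Momentum

Each iteration applies one monotone step of the method of [1] to $L_\rho(\cdot,\lambda_k)/\rho$ and then updates the multiplier. For $\gamma=0$ this is a quadratic penalty method. For $\gamma=1$ the dual step is $\rho$ times shorter than in the classical method of multipliers.

> **Algorithm 1.**
> **Input:** $x_0\in F$, $\rho\ge16$, $\gamma\in\{0,1\}$, $0<\tau<\alpha_{\min}\le\alpha_{\max}$, $\beta_{\max}\ge0$, $c,\nu\in(0,1)$.
> Set $x_{-1}=x_0$ and $\lambda_0=0$. For $k=0,1,\dots$:
>
> 1. Set $\mu_k=\lambda_k+\rho h(x_k)$. Choose $\hat\alpha\in[\alpha_{\min},\alpha_{\max}]$ and $\hat\beta\in[0,\beta_{\max}]$.
> 2. For $\alpha=\hat\alpha,\nu\hat\alpha,\nu^2\hat\alpha,\dots$, set $\beta=\hat\beta\max\{\alpha-\tau,0\}/(\hat\alpha-\tau)$ and choose
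> $$y\in P_D\big(x_k-\tfrac\alpha\rho\nabla L(x_k,\mu_k)+\beta(x_k-x_{k-1})\big),$$
> until $L_\rho(y,\lambda_k)\le L_\rho(x_k,\lambda_k)-\frac{c\rho}{2\alpha}\|y-x_k\|^2$.
> 3. Set $\alpha_k=\alpha$, $\beta_k=\beta$, $x_{k+1}=y$ and $\lambda_{k+1}=\lambda_k+\gamma h(x_{k+1})$.

In this section, $C$ denotes constants that depend only on $\tau,\alpha_{\max},\beta_{\max},c,\nu$. Put $\alpha_*=\nu\min\{\tau,(1-c)/3\}$ and $d_k=x_{k+1}-x_k$, and define

$$w_k=-\nabla L(x_k,\mu_k)+\frac\rho{\alpha_k}(\beta_kd_{k-1}-d_k),\qquad e_k=\nabla L(x_{k+1},\mu_k)+w_k .$$

By construction, $x_{k+1}\in P_D(x_{k+1}+\frac{\alpha_k}\rho w_k)$. So $w_k$ is a proximal normal at $x_{k+1}$, and $e_k$ is the residual in Definition 2.2. The analysis rests on the computable test

$$\gamma\sum_{i=1}^k\|h(x_i)\|^2+\frac{\|\lambda_k\|^2}\rho\le1. \tag{$T_k$}$$

**Proposition 4.1.** *If $(T_0),\dots,(T_k)$ hold, then the backtracking at iteration $k$ ends after at most $C$ projections, with $\alpha_k\ge\alpha_*$. Moreover, $\|\mu_k\|\le\rho$ and*

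$$f(x_{k+1})+\frac\rho4\|h(x_{k+1})\|^2+\frac{c\rho}{2\alpha_{\max}}\sum_{i=0}^k\|d_i\|^2\le2, \tag{5}$$

$$\sum_{i=0}^k\big(\|e_i\|+\rho\|d_i\|\big)^2\le C\rho. \tag{6}$$

*Proof.* We argue by induction on $k$. We have $\|h(x_k)\|\le\sqrt{8/\rho}$, by (5) at the previous index or because $h(x_0)=0$. Together with $(T_k)$, this gives $\|\mu_k\|\le\sqrt\rho+\sqrt{8\rho}\le\rho$. For any $y$,

$$\begin{aligned}L_\rho(y,\lambda_k)-L_\rho(x_k,\lambda_k)&=L(y,\mu_k)-L(x_k,\mu_k)+\tfrac\rho2\|h(y)-h(x_k)\|^2\\&\le\langle\nabla L(x_k,\mu_k),y-x_k\rangle+\tfrac{3\rho}2\|y-x_k\|^2 .\end{aligned}$$

If $\alpha\le\tau$, then $\beta=0$, and (3) bounds the inner product by $-\frac\rho{2\alpha}\|y-x_k\|^2$. Hence every trial with $\alpha\le\min\{\tau,(1-c)/3\}$ is accepted. This proves the claims on the backtracking.

The update from $\lambda_{i-1}$ to $\lambda_i$ raises $L_\rho(x_i,\cdot)$ by $\gamma\|h(x_i)\|^2$. Summing all primal and dual changes gives

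$$L_\rho(x_{k+1},\lambda_k)\le1+\gamma\sum_{i=1}^k\|h(x_i)\|^2-\frac{c\rho}{2\alpha_{\max}}\sum_{i=0}^k\|d_i\|^2 .$$

Since $L_\rho(x,\lambda)\ge f(x)+\frac\rho4\|h(x)\|^2-\|\lambda\|^2/\rho$, inequality (5) follows from $(T_k)$. Finally,

$$\|e_i\|\le(1+\rho)\|d_i\|+\frac\rho{\alpha_*}\big(\beta_{\max}\|d_{i-1}\|+\|d_i\|\big),$$

so (6) follows from (5). ∎

### 4.1 Complexity for $\gamma=0$

Here all the tests hold trivially. We let $K=\infty$ stand for the absence of any constraint qualification.

**Theorem 4.2.** *Let the problem be $K$-regular with $1\le K\le\infty$, and let $0<\varepsilon\le1$. Take $\gamma=0$ and $\rho=16\min\{K,1/\varepsilon\}/\varepsilon$. Then Algorithm 1 produces an $\varepsilon$-KKT point of radius $\alpha_*/\rho$ within $C\rho/\varepsilon^2$ projections.*

*Proof.* By (6), some $k\le C\rho/\varepsilon^2$ satisfies $\|e_k\|+\rho\|d_k\|\le\varepsilon$. It remains to bound $\|h(x_{k+1})\|$, which is at most $\sqrt{8/\rho}$ by (5).

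If $K\ge1/\varepsilon$, this bound is below $\varepsilon$. Otherwise it is below $1/K$, so $x_{k+1}\in D_K$ and

$$\|\mu_k\|\le K\|J(x_{k+1})^\top\mu_k+w_k\|\le K\big(\|\nabla f(x_{k+1})\|+\|e_k\|\big)\le3K .$$

Then $\rho\|h(x_{k+1})\|\le\|\mu_k\|+\rho\|d_k\|\le4K$, so $\|h(x_{k+1})\|\le\varepsilon/4$. ∎

### 4.2 Convergence to P-stationary points for $\gamma=1$

The normals $w_k$ can jump when the iterates change branch. By (4), however, $\Xi^\top$ annihilates all of them. As a result, the multipliers track a Lipschitz function of $x_k$.

**Theorem 4.3.** *There is a constant $C_0\ge16$, depending only on the line search parameters, with the following property. Let the problem be $K$-nondegenerate, and take $\gamma=1$ and $\rho\ge C_0K^2$. Then:*

*(a) all the tests $(T_k)$ hold;*

*(b) for every $\varepsilon\in(0,1]$, an $\varepsilon$-KKT point of radius $\alpha_*/\rho$ is produced within $C\rho/\varepsilon^2$ projections;*

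*(c) every accumulation point of $\{x_k\}$ is feasible and P-stationary.*

*Proof.* The test $(T_0)$ holds. Assume $(T_0),\dots,(T_k)$. By (5), the points $x_0,\dots,x_{k+1}$ lie in $D_K$. On $D_K$ define

$$\Lambda(x)=-\Xi(x)^\top\nabla f(x).$$

Since $\|\nabla f\|\le2$ there, $\Lambda$ is bounded by $2K$ and is $3K$-Lipschitz. Applying $\Xi(x_{i+1})^\top$ to the definition of $e_i$ and using (4), we get

$$\mu_i-\Lambda(x_{i+1})=\Xi(x_{i+1})^\top e_i\qquad(i\le k).$$

Let $r_i=\lambda_i-\Lambda(x_i)$ and $\Delta_i=\Lambda(x_{i+1})-\Lambda(x_i)$. Then

$$s_i:=\rho h(x_{i+1})+r_i=\Xi(x_{i+1})^\top e_i+\rho\big(h(x_{i+1})-h(x_i)\big)+\Delta_i .$$

Both $s_i$ and $s_i'=s_i-\rho\Delta_i$ have norm at most $7K(\|e_i\|+\rho\|d_i\|)$. By (6),

$$\sum_{i=0}^k\big(\|s_i\|^2+\|s_i'\|^2\big)\le CK^2\rho .$$

The multiplier update can be written as

$$r_{i+1}=r_i+h(x_{i+1})-\Delta_i=\big(1-\tfrac1\rho\big)r_i+\tfrac1\rho s_i' .$$

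By convexity, $\|r_{i+1}\|^2\le(1-\frac1\rho)\|r_i\|^2+\frac1\rho\|s_i'\|^2$. Summing, and using $\|r_0\|\le2K$, we obtain

$$\|r_{k+1}\|^2+\frac1\rho\sum_{i=0}^k\|r_i\|^2\le CK^2 .$$

Therefore $\|\lambda_{k+1}\|\le CK$, and

$$\sum_{i=0}^k\|h(x_{i+1})\|^2\le\frac2{\rho^2}\sum_{i=0}^k\big(\|s_i\|^2+\|r_i\|^2\big)\le\frac{CK^2}\rho .$$

So the left-hand side of $(T_{k+1})$ is at most $CK^2/\rho$, with $C$ independent of $k$, $K$ and $\rho$. Taking $C_0\ge C$ proves (a).

By (a) and (6), $\sum_{k\ge0}(\|e_k\|^2+\|h(x_{k+1})\|^2)\le C\rho$. This gives (b), and it shows that the residuals tend to zero. Since $\|\mu_k\|\le\rho$, Proposition 2.3 gives (c). ∎

By the proof of Proposition 2.3, the accumulation points are fixed points of PGM on $F$ for a positive stepsize, although $P_F$ is never computed.

**Remark 4.4.** The modulus $K$ need not be known. In the spirit of [22], start from $\rho=16$, and restart from $x_0$ with $\rho$ doubled whenever a test fails. By (a), $\rho$ never exceeds $2C_0K^2$. The proofs of (b) and (c) use only the tests. Hence each run either fails or meets (b) within $C\rho/\varepsilon^2$ projections, and the last run satisfies (c). The total cost is $O(K^2\varepsilon^{-2})$.

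### 4.3 Validity of nondegeneracy

Call $\bar x\in D$ a *Lipschitz nondegenerate point* if there are Lipschitz vector fields $\xi_1,\dots,\xi_m$ on a neighborhood of $\bar x$ in $D$ such that $\xi_i(x)\perp\mathcal N_D(x)$ and the vectors $J(\bar x)\xi_i(\bar x)$ span $\mathbb R^m$.

**Proposition 4.5.** *If $D_1$ is compact and all points of $F\cap D_1$ are Lipschitz nondegenerate, then the problem is $K$-nondegenerate for some $K$.*

*Proof.* Near each such point, let $\Xi_0$ have columns $\xi_i$. Then $\Xi_0(J\Xi_0)^{-1}$ is locally Lipschitz and satisfies (4). Convex combinations preserve (4), so a Lipschitz partition of unity gives a locally Lipschitz $\Xi$ on a neighborhood of $F\cap D_1$ in $D$.

The compact sets $D_K$ decrease to $F\cap D_1$, so one of them lies in this neighborhood. On that set $\Xi$ is bounded and Lipschitz. It remains to increase $K$. ∎

For the usual geometric constraints, it is enough to check the linear independence condition (cf. [23])

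$$J(\bar x)^\top\lambda\in\operatorname{span}\mathcal N_D(\bar x)\implies\lambda=0. \tag{7}$$

**Proposition 4.6.** *Suppose that $D=\Theta^{-1}(Q)$ near $\bar x$, where $Q$ is a closed, possibly nonconvex cone, $\Theta'$ is Lipschitz, $\Theta(\bar x)=0$ and $\Theta'(\bar x)$ is onto. If (7) holds, then $\bar x$ is Lipschitz nondegenerate.*

*Proof.* Let $W=\operatorname{span}\mathcal N_Q(0)$. Scaling and outer semicontinuity give $\mathcal N_Q(z)\subseteq\mathcal N_Q(0)$ for all $z\in Q$. By [21, Ex. 6.7], for $x\in D$ near $\bar x$,

$$\mathcal N_D(x)=\Theta'(x)^\top\mathcal N_Q(\Theta(x))\subseteq\Theta'(x)^\top W .$$

At $\bar x$, the last space equals $\operatorname{span}\mathcal N_D(\bar x)$. The orthogonal projector $\Pi(x)$ onto $(\Theta'(x)^\top W)^\perp$ is Lipschitz near $\bar x$, since $\Theta'(x)^\top$ is injective. By (7), $J(\bar x)\Pi(\bar x)J(\bar x)^\top$ is invertible. Take as $\xi_i(x)$ the columns of $\Pi(x)J(\bar x)^\top$. ∎

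With $\Theta(x)=x-\bar x$, this covers finite unions of polyhedra, and hence sparsity, complementarity, vanishing and switching sets. It covers bounded-rank matrices with $\Theta$ equal to the Schur complement of a submatrix that is invertible and of maximal size at $\bar x$.

For general semialgebraic sets we use Mostowski's Lipschitz stratifications. The following statement is due to Parusiński [24]; see [25] for the version with semialgebraic strata.

> Every compact semialgebraic set $S$ has a filtration by closed semialgebraic sets $S^j$ such that each $S^j\setminus S^{j-1}$ is empty or a $C^1$ manifold of dimension $j$, and the following holds. If $S^{j-1}\subseteq W\subseteq S^j$, then every Lipschitz vector field on $W$ that is tangent to the strata extends to such a field on $S^j$.

Generic pointwise nondegeneracy is known [26]. The next result supplies the Lipschitz form.

**Theorem 4.7.** *Let $D$ and $h$ be semialgebraic. For almost every $b\in\mathbb R^m$, all points of $D\cap h^{-1}(b)$ are Lipschitz nondegenerate.*

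*Proof.* For each $r\in\mathbb N$, stratify $S=\{x\in D:\|x\|\le r\}$ as above. By the semialgebraic Sard theorem, the critical values of the restrictions of $h$ to all these strata form a null set. Let $b$ lie outside it, let $\bar x\in D\cap h^{-1}(b)$, and take $r>\|\bar x\|$.

The stratum $S^j\setminus S^{j-1}$ through $\bar x$ has tangent vectors $t_1,\dots,t_m$ at $\bar x$ whose images under $J(\bar x)$ span $\mathbb R^m$. The field equal to $0$ on $S^{j-1}$ and to $t_i$ at $\bar x$ is Lipschitz, because $S^{j-1}$ is closed. Extend it successively to $S^j,S^{j+1},\dots,S$, and call the result $\xi_i$.

For $x\in D$ near $\bar x$, both $\xi_i(x)$ and $-\xi_i(x)$ are tangent to $D$. Thus $\xi_i(x)\perp\widehat{\mathcal N}_D(x)$. By continuity, $\xi_i(x)\perp\mathcal N_D(x)$. ∎

For such $b$, Theorem 4.3 applies to the constraint $h(x)-b=0$ whenever Assumption 2.1 holds and $D_1$ is compact. The exceptional set of right-hand sides does not depend on the objective.

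## 5 Lower Bounds

Points are now written $x=(p,q,y)$, with $p,q\in\mathbb R$ and $y$ a vector. We take $h(x)=p$ and $x_0=0$. Regularity will hold on the whole of $D$, by the following observation.

**Proposition 5.1.** *Suppose that the slices $\{(q,y):(p,q,y)\in D\}$ are $\kappa$-Lipschitz in $p$ for the Hausdorff distance. Then $|\lambda|\le\sqrt{1+\kappa^2}\,\|(\lambda,0,0)+w\|$ for all $x\in D$, $w\in\mathcal N_D(x)$ and $\lambda\in\mathbb R$.*

*Proof.* Let $w=(w_p,w')$ be a proximal normal at $x$. Testing (2) with a nearest point in the slice at $p+s$ gives $w_ps-\kappa|s|\|w'\|\le O(s^2)$. Hence $|w_p|\le\kappa\|w'\|$, and this passes to limiting normals. Now apply the Cauchy–Schwarz inequality to $|\lambda|\le|\lambda+w_p|+\kappa\|w'\|$. ∎

### 5.1 Approximate KKT points

Let $f(x)=\frac12(q-1)^2$. The feasible set will be a slowly rising path whose segments point in hidden directions. Projecting a distant point onto this path would reveal its end at once. We therefore add cones, away from the hyperplane $p=0$, that intercept distant queries. The cones are attached to the path at *anchors*, which preserves regularity. The anchors are far enough apart that the cones cannot be used to skip ahead.

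Fix parameters with $0<\varepsilon\le\delta$, $a\ge1$ and $a\delta\le1/400$. Set

$$N=\Big\lfloor\frac{a^2}{10^4\varepsilon^2}\Big\rfloor,\quad M=\Big\lfloor\frac1{400a\delta}\Big\rfloor,\quad T=M(N+1)\ge\frac a{8\cdot10^6\,\delta\varepsilon^2}, \tag{8}$$

$$\theta=\varepsilon\delta/a,\qquad\ell=100\,\theta,\qquad\bar\ell=3\sqrt{a\delta}\ge\ell .$$

The anchors are the multiples of $N+1$ in $\{0,\dots,T\}$. For $1\le j\le T$, let $\ell_j=\bar\ell$ if $j$ is an anchor, and $\ell_j=\ell$ otherwise.

Let $y$ range over $(\mathbb R^n)^T$, and let $u_j$ be a unit vector in the $j$-th block. In the $(q,y)$-space, put

$$v_j=\sum_{i=1}^j\ell_i\,(3\varepsilon,u_i).$$

Let $\Gamma_i$ be the polygonal path through $v_0=0,v_1,\dots,v_i$. Define the shear $\pi(x)=(q-ap,\,y)$ and, for each anchor $j$, the double cone

$$Q_j=\{x:\|\pi(x)-v_j\|\le b_j(|p|-2\delta)\},\qquad b_0=10a,\quad b_j=5a\ \ (j>0).$$

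Finally, let

$$D^i=\pi^{-1}(\Gamma_i)\ \cup\bigcup_{\text{anchors }j\le i}Q_j,\qquad D=D^T .$$

The set $D^i$ is closed and depends only on $u_1,\dots,u_i$. Assumption 2.1 holds.

The choice of parameters gives $\ell\sqrt N\le\delta$, $3\varepsilon\ell N\le0.03\,a\delta$ and $3\varepsilon\bar\ell\le a\delta/2$. Consequently,

$$\|v_{j+i}-v_j\|\le2a\delta\quad\text{for anchors }j<T\text{ and }0\le i\le N, \tag{9}$$

$$\|v\|\le\sqrt{10Ma\delta}+Ma\delta\le\tfrac15\quad\text{for }v\in\Gamma_T. \tag{10}$$

The slice of $D$ at $p$ is the union of $\Gamma_T$ and the balls of radius $b_j\max\{|p|-2\delta,0\}$ about the anchor vertices $v_j$, translated by $(ap,0)$. It is $11a$-Lipschitz in $p$. By Proposition 5.1, the problem is $12a$-regular.

On the slab $|p|<2\delta$, the set $D$ coincides with $\pi^{-1}(\Gamma_T)$. So (4) holds there with the constant vector $\Xi=(1,a,0)$.

**Proposition 5.2.** *Let $x\in D$ satisfy $|p|\le\delta$ and $\|\nabla L(x,\lambda)+w\|\le\varepsilon$ for some $\lambda$ and some $w\in\mathcal N_D(x)$. Then $\pi(x)=v_T$.*

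*Proof.* Suppose $\pi(x)\ne v_T$. At every point of $D$ near $x$, one of the vectors $t_j=(0,3\varepsilon,u_j)$ is a feasible direction. There are finitely many of them, so passing to the limit from regular normals gives $\langle w,t_j\rangle\le0$ for some $j$. By (10), $q\le\frac15+a\delta<\frac12$. Hence

$$\langle\nabla L(x,\lambda)+w,t_j\rangle\le3\varepsilon(q-1)<-\tfrac32\varepsilon .$$

Since $\|t_j\|<3/2$, this is a contradiction. ∎

The key fact is that a projection reveals at most one new direction.

**Proposition 5.3.** *Let $1\le i\le T$, and let $z=(p_z,q_z,y_z)$ satisfy $\langle y_z,u_j\rangle\le\theta\|y_z\|$ for all $j\ge i$. Then $P_D(z)=P_{D^i}(z)$.*

*Proof.* It suffices to show $P_D(z)\subseteq D^i$. Suppose that $x=(p,q,y)\in P_D(z)\setminus D^i$, and let $R=\|z-x\|$.

We first bound $R$. For an anchor $j$, move the first coordinate of $z$ away from zero by

$$\omega=\frac{\|\pi(z)-v_j\|+10a\delta}{4a}.$$

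The new point $z'$ satisfies $\|\pi(z')-v_j\|\le\|\pi(z)-v_j\|+a\omega=5a(\omega-2\delta)$. So $z'\in Q_j$, and $R\le\omega$. Since $\|\pi(z)-\pi(x)\|\le2aR$, it follows that

$$R\le5\delta+\frac{\|\pi(x)-v_j\|}{2a}\qquad\text{for every anchor }j. \tag{11}$$

Next, $\|\pi(x)\|\le2/5$. If $\pi(x)\in\Gamma_T$, this follows from (10). If $x\in Q_j$ with $j>0$, put $r=5a(|p|-2\delta)$. As $x\notin Q_0$, we have $2r<\|\pi(x)\|\le\frac15+r$, which gives the claim.

Now (11) with $j=0$ yields $R\le1/4$. Hence $\|y_z\|\le1$, and

$$\langle y_z,u_j\rangle\le\theta\qquad(j\ge i). \tag{12}$$

There are two cases.

*(a) The point $\pi(x)$ lies on the path.* Then $\pi(x)=v_{j-1}+s(3\varepsilon,u_j)$ with $j>i$ and $0<s\le\ell_j$. By (9), $\pi(x)$ is within $2a\delta+2s$ of an anchor vertex. So (11) gives $R\le6\delta+s/a$.

The line through $x$ with direction $(1,a,0)$ lies in $D$, and is therefore orthogonal to $z-x$. Thus $\zeta=q_z-q$ satisfies

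$$|\zeta|=|p_z-p|/a\le6\delta/a+s .$$

Let $x'\in D$ have first coordinate $p$ and $\pi(x')=v_{j-2}$. With $\sigma=\ell_{j-1}+s$, we have $x-x'=(0,\,3\varepsilon\sigma,\,\ell_{j-1}u_{j-1}+su_j)$. Using (12) for $j-1$ and $j$,

$$\begin{aligned}\|z-x'\|^2-\|z-x\|^2&=2\langle z-x,x-x'\rangle+\|x-x'\|^2\\&\le6\varepsilon\sigma\zeta+2\theta\sigma+9\varepsilon^2\sigma^2-\ell_{j-1}^2-s^2\\&\le\sigma\big(38\theta+(6\varepsilon+9\varepsilon^2-\tfrac12)\sigma\big)\\&\le\sigma\big(38\theta-\tfrac25\sigma\big).\end{aligned}$$

This is negative because $\sigma\ge100\,\theta$, which contradicts $x\in P_D(z)$.

*(b) The point $x$ lies in a cone.* Let $j$ be the least anchor with $x\in Q_j$; then $j>i$. Let $j'=j-N-1$, $r=5a(|p|-2\delta)$ and $\hat z=(q_z-ap,\,y_z)$.

Every $x'$ with first coordinate $p$ satisfies $\|z-x'\|^2=(p_z-p)^2+\|\hat z-\pi(x')\|^2$. Hence no point of the closed ball $B(v_{j'},r)$ is closer to $\hat z$ than $\pi(x)$ is. Also $\|\hat z-v_{j'}\|\le R+\frac25+\frac15\le1$.

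Write $v_j-v_{j'}=\bar\ell\,(0,u_j)+g$. Here $g\perp(0,u_j)$, and $\|g\|\le3a\delta$ by (9) and $3\varepsilon\bar\ell\le a\delta/2$. By (12),

$$\begin{aligned}\|\hat z-v_{j'}\|^2-\|\hat z-v_j\|^2&=2\langle\hat z-v_{j'},v_j-v_{j'}\rangle-\|v_j-v_{j'}\|^2\\&\le2\bar\ell\theta+6a\delta-9a\delta<0 .\end{aligned}$$

If $\hat z\in B(v_{j'},r)$, then $\pi(x)=\hat z$ and $x\in Q_{j'}$, against the minimality of $j$. Otherwise, the distance from $\hat z$ to that ball is

$$\|\hat z-v_{j'}\|-r<\|\hat z-v_j\|-r\le\|\hat z-\pi(x)\|,$$

which is again a contradiction. ∎

**Theorem 5.4.** *Let $n\ge4T^2/\theta^2$, and let the $u_j$ be independent and uniform on their spheres. An algorithm that makes fewer than $T$ queries returns a point $x$ with $\pi(x)=v_T$ with probability at most $1/4$.*

*Proof.* We may assume that the queries are $z_1,\dots,z_{T-1}$; call the output $z_T$. Consider a modified run, with the same random seed, in which query $i$ is answered by $P_{D^i}(z_i)$. In this run, the last component $y_i$ of $z_i$ is independent of $u_j$ for $j\ge i$. By Chebyshev's inequality,

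$$\Pr\big(\langle y_i,u_j\rangle>\theta\|y_i\|\big)\le\frac1{n\theta^2}\qquad(j\ge i).$$

With probability at least $3/4$, none of these events occurs. In that case, Proposition 5.3 and induction show that the modified run coincides with the true one. Moreover, $\langle y_T,u_T\rangle\le\theta\|y_T\|$. A point with $\pi(x)=v_T$ has instead $\langle y,u_T\rangle=\bar\ell>\theta\|y\|$. ∎

*Proof of Theorem 1.1(a) and (b).* The upper bounds and part (b) are Theorems 4.2 and 4.3, with any fixed numerical line search parameters.

By Proposition 5.2, Theorem 5.4 and averaging, an algorithm with fewer than $T$ queries fails with probability at least $3/4$ on some instance. Take $a=K/400$ and use (8).

- For $\delta=1/K$, the instances are $K$-nondegenerate and $T=\Omega(K^2\varepsilon^{-2})$.
- For $\delta=\varepsilon$, they are $K$-regular and $T=\Omega(K\varepsilon^{-3})$.
- Taking $K=1/\varepsilon$ in either case gives $T=\Omega(\varepsilon^{-4})$. ∎

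The same construction applies to the problem studied in [1], which has no explicit constraint.

**Corollary 5.5.** *Let $\varphi(x)=\frac12(q-1)^2+10^4p^2$ and $\varepsilon\le1/400$. Over closed sets $D\ni0$, finding $x\in D$ with $\operatorname{dist}(-\nabla\varphi(x),\mathcal N_D(x))\le\varepsilon$ takes $\Omega(\varepsilon^{-2})$ projections in the worst case.*

*Proof.* Take $a=1$ and $\delta=1/400$. On $D$ we have $|q|\le\frac15+11|p|$. Put $\lambda=2\cdot10^4p$, so that $\nabla\varphi(x)=\nabla L(x,\lambda)$. At a point $x$ as in the statement, Proposition 5.1 gives

$$|\lambda|\le12(\varepsilon+|q-1|)\le15+132|p| .$$

Hence $|p|\le\delta$, and Proposition 5.2 and Theorem 5.4 apply. ∎

So no use of momentum improves the worst-case order of PGM on general closed sets, even for a known convex quadratic objective.

### 5.2 B- and P-stationary points

It remains to prove Theorem 1.1(c). Now let $y\in\mathbb R^n$ with $n\ge2$, and let $f(x)=\frac12\|x-(0,1,0)\|^2$. For a unit vector $u\in\mathbb R^n$, set

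$$E=\{x:q\le|p|\},\qquad H_u=\{x:q\le\tfrac14(2\langle u,y\rangle-\|y\|)\},\qquad D=E\cup H_u .$$

Thus $D$ is the union of two half-spaces and a convex cone. Its slices are $1$-Lipschitz in $p$, so the problem is $2$-regular.

**Theorem 5.6.** *The only B-stationary point is $x_u=(0,\frac1{17},\frac4{17}u)$, and it is a $0$-KKT point of radius $1/25$. Let $u$ be uniform on the sphere and let $\varepsilon\le1/6$. With probability at least $1-(k+1)e^{-n/8}$, the output of an algorithm that makes $k$ queries is at distance more than $1/5$ from $x_u$ and is not an $\varepsilon$-KKT point of any radius $t>3\varepsilon$.*

*Proof.* The feasible set is the union of the convex sets $E\cap\{p=0\}$ and $H_u\cap\{p=0\}$. A B-stationary point minimizes $f$ on each of these sets that contains it. On the second set, the minimizer has $y=ru$ and $q=r/4$, where $r=4/17$ minimizes $(r/4-1)^2+r^2$. This is $x_u$. On the first set, the minimizer is the origin, which also belongs to the second set. So $x_u$, the global minimizer, is the only B-stationary point.

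Let $w=-\nabla f(x_u)$, so that $\|w\|<1$. The point of $H_u$ nearest to $x_u+w/25$ is $x_u$. The distance from $x_u+w/25$ to $E$ is at least $1/(17\sqrt2)>1/25$. This proves the claim on the radius.

Call a point $(p,q,y)$ *blind* if $2\langle u,y\rangle\le\|y\|$. A blind point outside $E$ has $q>|p|$. Its distance to $E$ is at most $q/\sqrt2$. Its distance to $H_u$ is at least $4q/5$, since $q-\frac14(2\langle u,y\rangle-\|y\|)$ is a $\frac54$-Lipschitz function of $x$. Hence $P_D=P_E$ at all blind points.

Run the algorithm with the oracle $P_E$. Its queries and output are then independent of $u$. By the standard bound on spherical caps, each fails to be blind with probability at most $e^{-n/8}$. If all are blind, this run coincides with the true one.

Let $x=(p,q,y)$ be a blind output. Then $\|y-\frac4{17}u\|\ge\frac4{17}\cdot\frac{\sqrt3}2>\frac15$.

Suppose that $x$ is an $\varepsilon$-KKT point of radius $t>0$, with normal $w$. Blind points of $D$ lie in $E$. So $q\le|p|\le\varepsilon$, and $x\in P_E(z)$ for $z=x+tw$. The $q$-component of the residual gives $w_q\ge1-2\varepsilon\ge2/3$. In particular $z\ne x$, so $z\notin E$. Projecting such a point onto $E$ gives $q=(q_z+|p_z|)/2\ge0$. Therefore

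$$\varepsilon\ge q\ge\frac{q_z}2=\frac{q+tw_q}2\ge\frac t3 .\qquad∎$$

## 6 Conclusions

One explicit linear constraint changes what a projection oracle can achieve. Under Mordukhovich's qualification, or with no qualification, a quadratic penalty combined with the momentum method of [1] is optimal among all randomized algorithms, and B-stationary points can be exponentially hard to approach. Under nondegeneracy, a short multiplier step restores both the order $\varepsilon^{-2}$ and P-stationarity.

The upper bounds assume a feasible starting point and a monotone line search, and we have not tested the method numerically. The lower bounds of Section 5.1 need a dimension polynomial in $1/\varepsilon$. Natural next questions are the nonmonotone rules of [1] and the complexity when $\Xi$ is only Hölder continuous.

## References

[1] M. Lapucci, D. Scuppa. Fully convergent projection-based methods with momentum under nonconvex geometric constraints. arXiv:2607.22510.

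[2] G. Olikier, I. Waldspurger. Projected gradient descent accumulates at Bouligand stationary points. *SIAM J. Optim.* 35 (2025).

[3] E. Levin, J. Kileel, N. Boumal. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. *Math. Program.* 199 (2023).

[4] X. Jia, C. Kanzow, P. Mehlitz, G. Wachsmuth. An augmented Lagrangian method for optimization problems with structured geometric constraints. *Math. Program.* 199 (2023).

[5] C. Kanzow, M. Lapucci. Inexact penalty decomposition methods for optimization problems with geometric constraints. *Comput. Optim. Appl.* 85 (2023).

[6] X. Jia, L. Lerch, S. Streif, M. Schaller. A constraint dissolving inexact penalty method for optimization problems with geometric constraints. arXiv:2608.24542.

[7] K. Sun, A. Sun. Dual descent ALM and ADMM. arXiv:2109.13214.

[8] Z. Li, P.-Y. Chen, S. Liu, S. Lu, Y. Xu. Rate-improved inexact augmented Lagrangian method for constrained nonconvex optimization. arXiv:2007.01284.

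[9] L. El Bourkhissi, I. Necoara, P. Patrinos, Q. Tran-Dinh. Complexity of linearized perturbed augmented Lagrangian methods for nonsmooth nonconvex optimization with nonlinear equality constraints. arXiv:2503.01056.

[10] L. El Bourkhissi, I. Necoara. Complexity of a linearized augmented Lagrangian method for nonconvex minimization with nonlinear equality constraints. arXiv:2301.08345.

[11] J. Zhang, Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM J. Optim.* 30 (2020).

[12] L. Li, K. Deng, J. Hu, C. Cui. Dual-accelerated linearized augmented Lagrangian method with a constant penalty for nonconvex composite optimization. arXiv:2611.40934.

[13] N. Xiao, T. Tang, S. Wang, K.-C. Toh. An exact penalty approach for equality constrained optimization over a convex set. arXiv:2505.02495.

[14] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184 (2020).

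[15] W. Liu, Q. Lin, Y. Xu. Lower complexity bounds of first-order methods for affinely constrained composite non-convex problems. arXiv:2502.17770.

[16] The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness. arXiv:2612.32206.

[17] R. Fletcher. A class of methods for nonlinear programming with termination and convergence properties. In *Integer and Nonlinear Programming*, North-Holland, 1970.

[18] G. Li, T. K. Pong. Global convergence of splitting methods for nonconvex composite optimization. *SIAM J. Optim.* 25 (2015).

[19] G. Kornowski, O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. *J. Mach. Learn. Res.* 23 (2022).

[20] E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060.

[21] R. T. Rockafellar, R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

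[22] J. Bolte, S. Sabach, M. Teboulle. Nonconvex Lagrangian-based optimization: monitoring schemes and global convergence. *Math. Oper. Res.* 43 (2018).

[23] P. Mehlitz. On the linear independence constraint qualification in disjunctive programming. *Optimization* 69 (2020).

[24] A. Parusiński. Lipschitz stratification of subanalytic sets. *Ann. Sci. Éc. Norm. Supér.* 27 (1994).

[25] N. Nguyen, G. Valette. Lipschitz stratifications in o-minimal structures. *Ann. Sci. Éc. Norm. Supér.* 49 (2016).

[26] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26 (2016).
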